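# Is Every Sharp Elbow Significant? A Dimension Threshold for the Bootstrap of Compact Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap of Maitra, Melnykov and Lahiri for homogeneous spherical clusters tests $K$ against $K^*$ groups by permuting the lengths of the $k$-means residuals and giving them random directions. We ask how sharp an elbow at $K^*$ must be before this test is bound to detect it. For exact $k$-means and populations with a finite second moment, we determine the sharpest elbow that can be missed in large samples, asymptotically in $J=K^*-K$. Its relative drop grows like $3J/\pi^2$ in the plane, tends to $9\sqrt3/(10\pi)$ in three dimensions, and tends to zero in higher dimensions. In dimension three or more, a sixteenfold fall in the objective from $K^*-1$ to $K^*$ groups makes the test consistent for every $1\le K<K^*$. In the plane no constant suffices, as is shown by well-separated congruent discs with very unequal weights. A constant does suffice there once the permutation is omitted.

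**Keywords:** bootstrap, elbow criterion, $k$-means algorithm, optimal quantization, power, quantitation map

## 1. INTRODUCTION

A common way to choose the number of groups in a dataset is to plot the within-cluster sum of squares $W_K$ against $K$ and look for an elbow. Many criteria formalize this inspection, among them those of Krzanowski and Lai (1988) and Tibshirani et al. (2001).

Testing-based approaches attach a $p$-value to the improvement. The reference data may be Gaussian (Liu et al., 2008), drawn from a fitted null model (Hennig and Lin, 2015), or uniform (Perez-Reche, 2026). Maitra, Melnykov and Lahiri (2012), henceforth MML, build them from the $K$-groups solution itself. They permute the residual lengths over all observations and give each a random direction. Random directions also appear in tests of spherical symmetry (Diks and Tong, 1999; Banerjee and Ghosh, 2024). In the MML scheme, however, lengths also pass from one cluster to another.

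Little is known about the power of this scheme. The consistency theorem of MML concerns the resampled errors under the null hypothesis, and their evidence on its power is numerical. For the test of Liu et al. (2008), Chakravarti et al. (2019) found alternatives that are missed because 2-means splits the data in the wrong direction. Keefe and Marron (2023) addressed the loss of power for unbalanced clusters. A sharp elbow, in contrast, is a standard condition under which $k$-means is well behaved (Ostrovsky et al., 2012). One would therefore expect a sufficiently sharp elbow at $K^*$ to be significant against every smaller model. To our knowledge, this has not been examined.

In this paper, we show that the expectation is correct exactly when the dimension is at least three, and we find the critical sharpness asymptotically in $K^*-K$. These are large-sample results for exact $k$-means. They require a finite second moment, but place no restriction on the shapes, weights or number of the clusters. We also give a finite-sample guarantee, and show that the planar failure is caused by the permutation.

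Section 2 sets up the problem and Section 3 works out an example. The theorems are stated in Section 4 and applied to the choice of $K$ in Section 5. Section 6 gives some discussion, and the proofs are in the appendices.

## 2. METHODOLOGY

### 2.1 Background and Preliminaries

For a law $P$ on $\mathbb R^p$, let
$$V_K(P)=\min_{|C|\le K}\int \operatorname{dist}(x,C)^2\,dP(x).$$
Equivalently, $V_K(P)$ is the least within-cell variance over partitions into at most $K$ cells. The centers of an optimal partition are the means of its cells. For a sample with empirical law $P_n$, we have $W_K=nV_K(P_n)$.

Throughout, $1\le K<K^*$ and $J=K^*-K$. We use two conditions.

**(C.1)** The observations $X_1,\dots,X_n$ are independent with a fixed law $P$ on $\mathbb R^p$, $p\ge2$. This law has a finite second moment, and $V_{K^*}(P)>0$.

**(C.2)** Every $k$-means problem, for the data or for a resample, is solved to global optimality.

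### 2.2 The Test and its Reference Distribution

The test statistic is $s=W_K-W_{K^*}$. Let $\hat\mu_{k(i)}$ be the center assigned to $X_i$ by the $K$-groups solution, and let $R_i=\|X_i-\hat\mu_{k(i)}\|$. The resample of MML (their Section 2.3.1) is
$$X_i^*=\hat\mu_{k(i)}+R_{\ell_i}U_i,\qquad i=1,\dots,n. \tag{1}$$
Here $(\ell_1,\dots,\ell_n)$ is a uniform random permutation, and the $U_i$ are independent and uniform on the unit sphere. (Their scale estimate cancels.) We call the version with $\ell_i=i$ the *unpermuted* bootstrap.

With $s^*$ computed from the resample, the $p$-value is the conditional probability
$$\mathcal P_n(K;K^*)=\Pr\nolimits_*(s^*>s).$$
The test is *consistent* at $P$ if $\mathcal P_n\to0$ in probability. A limit of 0 or 1 is inherited by the Monte Carlo estimate of $\mathcal P_n$, for any number of replications.

### 2.3 The Critical Sharpness of an Elbow

We measure the elbow at $K^*$ by the relative drop
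$$L_{K^*}(P)=\frac{V_{K^*-1}(P)-V_{K^*}(P)}{V_{K^*}(P)}.$$
The separation condition of Ostrovsky et al. (2012) says that this quantity is large. The sharpest elbow that the test can miss is
$$\rho_p(J)=\sup L_{K+J}(P),$$
where the supremum runs over all $K\ge1$ and all laws satisfying (C.1) at which the test of $K$ against $K+J$ is not consistent.

The answer involves $v_p(J)=V_J(\sigma)$, where $\sigma$ is the uniform law on the unit sphere of $\mathbb R^p$. We use the following form of Zador's theorem (Gruber, 2001, 2004; Iacobelli, 2016). For the uniform law on a compact $d$-dimensional Riemannian manifold of volume $\mathcal A$, the least mean squared geodesic distance to $J$ points is asymptotic to $q_d(\mathcal A/J)^{2/d}$. Here $0<q_d<\infty$, $q_1=1/12$ and $q_2=5/(18\sqrt3)$.

The same asymptotics hold for $v_p(J)$. In one direction, chords are shorter than arcs. In the other, $\|u-c\|\ge\sin\min\{\angle(u,c),\pi/2\}$ for a unit vector $u$. Projecting the nonzero centers onto the sphere and adding a fixed $\tau$-net therefore loses a factor of at most $(\tau/\sin\tau)^2$. Hence
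$$v_p(J)\sim z_pJ^{-2/(p-1)},\qquad 0<z_p<\infty,\qquad z_2=\frac{\pi^2}{3},\qquad z_3=\frac{10\pi}{9\sqrt3}. \tag{2}$$

## 3. AN ILLUSTRATIVE EXAMPLE

Let $H$ be uniform on two antipodal caps of angular radius $\theta$ on the unit sphere. Then $V_1(H)=1$, while $h=V_2(H)$ is continuous in $\theta$ and satisfies $0<h\le\theta^2$. Suppose that $h<1/2$. For very distant points $a_0,\dots,a_J$, consider
$$P=(1-w)\delta_{a_0}+\frac wJ\sum_{k=1}^J H(\cdot-a_k). \tag{3}$$
This law has one heavy cluster and $J$ pairs of light ones. We test $K=J+1$, which merges each pair, against the true number $K^*=2J+1$.

By Lemma 2 of Appendix A, an optimal solution simply allocates its centers among the $K$ distant groups. Since $V_m(H)\ge h+(2-m)(1-h)$, with equality exactly for $m=1,2$, we obtain
$$V_{K+j}(P)=w\Big\{h+(1-h)\frac{J-j}{J}\Big\}\quad(0\le j\le J),\qquad L_{K^*}(P)=\frac{1-h}{Jh}. \tag{4}$$

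The same lemma shows that the $p$-value tends to one if $V_{K^*}(Q)<V_{K^*}(P)$, where $Q$ is the limiting resampled law. Under $Q$, every group has the law $(1-w)\delta_0+w\sigma$ about its center. For small $w$, the permutation has thus moved almost all the long residuals onto the single sphere about $a_0$. Placing all $J$ additional centers there gives
$$V_{K^*}(Q)\le w\{v_p(J)+w\}.$$
For large $J$, we may take $h$ just above $v_p(J)$ and $w<h-v_p(J)$. This proves
$$\rho_p(J)\ge\frac{1-v_p(J)}{J\,v_p(J)}. \tag{5}$$

For instance, take $p=2$, $J=100$, $h=0.0004$ and $w=0.00005$, and note that $v_2(J)\le\pi^2/(3J^2)$. The objective falls almost 26-fold between 200 and 201 groups. Yet the $p$-value for 101 against 201 groups tends to one. If a column of zeros is appended to the same data, Theorem 4.3 below shows that it tends to zero.

## 4. CONSISTENCY RESULTS

### 4.1 On Elbows That Are Missed

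The clusters in (3) are not spherical. The failure persists, however, for uniform laws on congruent discs, the cluster shape used in Theorem 5.1 of MML. Let $G$ be the uniform law on the unit disc, so that $V_1(G)=1/2$.

**Theorem 4.1.** *Assume (C.2) and let $p=2$. Fix an integer $B\ge0$ and a number $0<\kappa<6V_{B+1}(G)/\pi^2$. For every large $J$, there is a mixture $P$ of $2J+1$ translates of $G$, with unequal weights and centers as far apart as desired, such that:*

*(i) the discs are the cells of the optimal $(2J+1)$-partition, and $L_{2J+1}(P)=\kappa J$;*

*(ii) under independent sampling from $P$, $\mathcal P_n(J+1;K^*)\to1$ in probability whenever $J+1<K^*\le2J+1+B$.*

*Proof.* See Appendix B.

For $B=0$, every $\kappa<3/\pi^2$ is allowed. The clustering algorithm is not at fault, since it finds the true groups and the elbow can be arbitrarily sharp. With the clusters of Section 3, the restriction on $K^*$ can be removed as well.

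**Theorem 4.2.** *Assume (C.2). For each $p\ge2$ there is a $c_p>0$ such that, for every large $J$, some law $P$ of the form (3) has the following properties:*

*(i) its $2J+1$ clusters are the cells of the optimal $(2J+1)$-partition, and their mutual distances exceed $c_pJ^{1/(p-1)}$ times their diameters;*

*(ii) $L_{2J+1}(P)\ge c_pJ^{(3-p)/(p-1)}$;*

*(iii) under independent sampling from $P$, $\mathcal P_n(J+1;K^*)\to1$ in probability for every $K^*>J+1$.*

*Proof.* See Appendix B.

### 4.2 Consistency at a Sharp Elbow

Our main result shows that the example of Section 3 is asymptotically the worst possible.

**Theorem 4.3.** *Assume (C.1) and (C.2).*

*(a) For each fixed $p\ge2$, $\rho_p(J)\sim1/\{Jv_p(J)\}$ as $J\to\infty$. In particular,*
$$\rho_2(J)\sim\frac{3J}{\pi^2},\qquad \rho_3(J)\to\frac{9\sqrt3}{10\pi}=0.496\ldots,\qquad \rho_p(J)\to0\quad(p\ge4).$$

*(b) For every $J\ge1$, we have $\rho_p(J)<15$ if $p\ge3$, and $\rho_2(J)<39J$.*

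*(c) There is an absolute constant $C$ such that $\rho_p(J)\le C(\log p)/p$ for all $p\ge3$ and $J\ge1$.*

*All the upper bounds also hold for the unpermuted bootstrap.*

*Proof.* See Appendix C.

The threshold comes from two competing rates. An elbow of sharpness $L$ forces $V_K/V_{K^*}$ to be at least about $JL$, because $J$ mergers must be paid for. In the resample, $J$ additional centers can improve the objective by at most a fraction of about $1-v_p(J)$ of $V_K$. The test therefore succeeds once $JL\,v_p(J)$ exceeds one, and $Jv_p(J)$ stays away from zero exactly when $p\ge3$.

The main work is to prove the statement about the resample uniformly in $K$. The resampled clusters may overlap, and all $K+J$ centers are free to move. The same argument gives a guarantee for individual datasets, with no sampling model and no relation between $n$ and $p$.

**Theorem 4.4.** *Assume (C.2), and consider any dataset in $\mathbb R^p$, $p\ge3$, with $W_{K^*-1}\ge300\,W_{K^*}>0$. Let $n_e=(\sum_iR_i^2)^2/\sum_iR_i^4$ be the effective number of residuals in the $K$-groups solution. If $n_e\ge324JK$, then*
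$$\mathcal P_n(K;K^*)\le e^{-n_e/18}.$$

*Proof.* See Appendix C.

### 4.3 Consistency Without the Permutation

In the examples, the permutation collects the residuals of many groups on a single circle. Without it, the planar anomaly disappears for every population.

**Theorem 4.5.** *There is an absolute constant $A$ such that, under (C.1) and (C.2), the unpermuted test is consistent for every $p\ge2$ and every $1\le K<K^*$ whenever $L_{K^*}(P)\ge A$.*

*Proof.* See Appendix D.

The constant obtained in the plane is very large, and we have not tried to reduce it.

## 5. APPLICATION TO CHOOSING THE NUMBER OF CLUSTERS

MML display their tests in a quantitation map, with rows indexed by $K$ and columns by $K^*\le K_{\max}$. A Benjamini–Hochberg $q$-value is at least the $p$-value, and at most the $p$-value times the number of tests. For fixed $K_{\max}$, limits of 0 and 1 therefore carry over to the $q$-value map.

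Suppose that $K$ is estimated by the first row $K\ge1$ with no significant entry. If $p\ge3$ and $L_{K_0}(P)\ge15$ for some $K_0\le K_{\max}$, then Theorem 4.3 shows that the estimate is at least $K_0$ with probability tending to one. We make no such claim for the sequential algorithm in Section 2.4.1 of MML, which inspects only one entry in each column.

In the plane, take the discs of Theorem 4.1, with $K_0=2J+1$ and $K_{\max}\le K_0+B$. With probability tending to one, row $J+1$ has no significant entry. Starting from $K=1$, both the rule above and the sequential algorithm then report at most $(K_0+1)/2$ groups. For the laws of Theorem 4.2, this happens for every $K_{\max}$.

The map still contains a warning. Since $\rho_2(1)<39$, the entry $(K_0-1,K_0)$ is asymptotically significant whenever $L_{K_0}(P)\ge39$. For planar data, it is therefore worth reading beyond the first row that is not rejected.

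## 6. CONCLUSION

We have determined, asymptotically in $K^*-K$, how sharp an elbow must be to guarantee consistency of the MML bootstrap under exact $k$-means. A universal sharpness suffices in three or more dimensions. In the plane the required sharpness grows linearly in $K^*-K$, unless the permutation is omitted.

Our results concern power for the homogeneous spherical version of the procedure. They do not address its level, its ellipsoidal version, or the effect of local optima. The counterexamples use very unequal weights, and it would be useful to know how much imbalance they need. The exact value of $\sup_J\rho_3(J)$, which lies between $0.496$ and $15$, also remains open.

## APPENDIX A: THE RESAMPLED LAW

Given the data and the permutation, let $Q_n$ be the law of $\hat\mu_{k(I)}+R_{\ell_I}U$. Here $I$ is uniform on $\{1,\dots,n\}$ and $U\sim\sigma$ is independent of $I$. Let $\hat Q_n$ be the empirical law of the resample.

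**Lemma 1.** *Under (C.1) and (C.2), with or without the permutation, $V_N(P_n)\to V_N(P)$ almost surely for each $N$. Also, $V_N(\hat Q_n)-V_N(Q_n)\to0$ in probability for each $N\ge K$.*

*Proof.* By Minkowski's inequality, $V_N^{1/2}$ is 1-Lipschitz in the quadratic Wasserstein distance $d_W$ (cf. Pollard, 1982). The first claim follows because $d_W(P_n,P)\to0$ almost surely.

Some fitted center has norm at most $2(n^{-1}\sum_j\|X_j\|^2)^{1/2}$, so $R_i$ exceeds $\|X_i\|$ by at most this amount. Hence
$$\lim_{b\to\infty}\limsup_n\, n^{-1}\sum_iR_i^2\,1\{R_i>b\}=0\quad\text{almost surely}.$$

Partition the closed ball of radius $b$ into finitely many sets of diameter at most $\varepsilon$. For each label $k$ and each set, the proportion of indices with $k(i)=k$ and $R_{\ell_i}U_i$ in that set has conditional variance at most $1/n$. Couple $\hat Q_n$ and $Q_n$ within each label. Inside the ball, match mass within each set as far as possible, and outside it, match index by index. This gives
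$$d_W(\hat Q_n,Q_n)^2\le\varepsilon^2+o_P(1)+4n^{-1}\sum_iR_i^2\,1\{R_i>b\}.$$
Thus $d_W(\hat Q_n,Q_n)\to0$ in probability. Both values of $V_N$ are at most $W_K/n$, so the second claim follows. ∎

**Lemma 2.** *Let $P=\sum_k\Pi_kP_k(\cdot-a_k)$ have $K$ terms with positive weights, each $P_k$ having mean zero and support in the ball of radius $r$. Suppose that the $a_k$ are sufficiently far apart, depending only on $r$ and $\min_k\Pi_k$.*

*(i) For every $N\ge K$, no center of an optimal $N$-partition serves two groups. Hence*
$$V_N(P)=\min\Big\{\sum_k\Pi_kV_{m_k}(P_k):\ m_k\ge1,\ \sum_km_k=N\Big\}.$$

*(ii) Let $\bar P$ be the law of $\|Z\|U$, where $Z\sim\sum_k\Pi_kP_k$ and $U\sim\sigma$ are independent, and let $Q=\sum_k\Pi_k\bar P(\cdot-a_k)$. For the bootstrap (1),*
$$n^{-1}(s^*-s)\to V_{K^*}(P)-V_{K^*}(Q)\quad\text{in probability}.$$

*Proof.* Since $V_N(P)\le r^2$, an optimal set has a point within $r(1+\Pi_k^{-1/2})$ of $a_k$. Every center serving group $k$ therefore lies within $r(3+\Pi_k^{-1/2})$ of $a_k$. This proves (i).

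The same argument applies to $Q$, so $V_K(Q)=\mathbb E\|Z\|^2=V_K(P)$. It also applies to $P_n$ once all group frequencies exceed $\min_k\Pi_k/2$. The fitted $K$-partition is then the partition into groups. Its centers converge to the $a_k$, and the empirical law of the $R_i$ converges to that of $\|Z\|$.

Under the random permutation, the proportion of indices with a given label and with $R_{\ell_i}$ in a given interval has mean equal to the product of the marginal proportions. Its variance is $O(1/n)$. As the supports are bounded, $d_W(Q_n,Q)\to0$ in probability. Lemma 1 now gives (ii). ∎

## APPENDIX B: PROOFS OF THEOREMS 4.1 AND 4.2

In both proofs $K=J+1$, and the $a_k$ are chosen last, so that Lemma 2 applies. It then suffices to show that $V_{K+j}(Q)<V_{K+j}(P)$ for the relevant $j\ge1$.

Let $e$ be a unit vector, and define $\delta=\delta(p)>0$ by $3\delta=\mathbb E(U\cdot e-1/4)_+$. The two centers $0$ and $e/2$ quantize $\sigma$ with error $1-3\delta$.

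**Proof of Theorem 4.1.** Put $\Lambda=\kappa J/2$, which exceeds $1/2$ for large $J$, and $w=J\Lambda/D^2$. Let
$$P=(1-w)G(\cdot-a_0)+\frac w{2J}\sum_{k=1}^J\{G(\cdot-a_k-De)+G(\cdot-a_k+De)\}.$$
Below, $o(1)$ refers to $D\to\infty$ with $J$ fixed.

Giving a pair one center instead of two costs $wD^2/J=\Lambda$. With $K+j$ centers and $j\le J$, at least $J-j$ pairs have only one center. If exactly $J-j$ do, all the other discs have one center each. If more do, the cost is at least $(J-j+1)\Lambda$. Hence
$$V_{K+j}(P)=\tfrac12+(J-j)\Lambda,\qquad0\le j\le J,$$
and (i) follows. For $J\le j\le J+B$, either some pair has only one center or the heavy disc has at most $B+1$. In this range, therefore,
$$V_{K+j}(P)\ge V_{B+1}(G)-o(1).$$

Under $Q$, the $J$ light groups together cost $w(\frac12+J\Lambda)=o(1)$ with one center each. The heavy group consists of a disc and a ring. The ring has mass at most $w$ and radius within 1 of $D$. Giving $m$ centers to the disc and the rest to the ring, and using $v_2(i)\le\pi^2/(3i^2)$, we get
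$$V_{K+j}(Q)\le V_m(G)+\frac{\kappa\pi^2}{6}\,\frac{J^2}{(j+1-m)^2}+o(1),\qquad1\le m\le j. \tag{A.1}$$

We now take $J$ large and then $D$ large, and consider three ranges.

- For $J\le j\le J+B$, use (A.1) with a fixed $m$ such that $V_m(G)+\kappa\pi^2/6<V_{B+1}(G)$.
- For $\delta J\le j<J$, (A.1) with $m=1$ is bounded independently of $J$, whereas $V_{K+j}(P)\ge\kappa J/2$.
- For $1\le j<\delta J$, one extra center at $a_0+De/2$ gives $V_{K+j}(Q)\le\frac12+(1-3\delta)J\Lambda+o(1)$, whereas $V_{K+j}(P)>\frac12+(1-\delta)J\Lambda$.

In each range $V_{K+j}(Q)<V_{K+j}(P)$. ∎

**Proof of Theorem 4.2.** Write $\beta=2/(p-1)$. In (3), take $\theta=bJ^{-\beta/2}$ and $w=J^{-2}$, where $b=b(p)$ is chosen below. For large $J$, (i) and (ii) follow from (4), from $h\le\theta^2$, and from Lemma 2(i) applied to the two caps. In the rest of the proof, $c$, $C$ and $C'$ depend only on $p$.

For $1\le j<\delta J$, one extra center at $a_0+e/2$ gives
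$$V_{K+j}(Q)\le w-3\delta w(1-w)<w(1-\delta)<V_{K+j}(P).$$

Now let $j\ge\delta J$. A ball of radius $t$ has $H$-measure at most $C(t/\theta)^{p-1}$, so $V_m(H)\ge c\theta^2m^{-\beta}$ for all $m$. Lemma 2(i) and the convexity of $m^{-\beta}$ give
$$V_{K+j}(P)\ge cwb^2(J+j)^{-\beta}\ge cwb^2(1+1/\delta)^{-\beta}j^{-\beta}.$$
For $Q$, keep the centers $a_k$. Add $\lceil j/2\rceil$ centers for the sphere about $a_0$, and $\lfloor j/(2J)\rfloor$ for each other sphere. This gives
$$V_{K+j}(Q)\le Cwj^{-\beta}+Cw^2(J/j)^\beta\le C'wj^{-\beta},$$
which also holds when the floor is zero. A large enough $b$ completes the proof. ∎

## APPENDIX C: PROOFS OF THEOREMS 4.3 AND 4.4

Merging two cells with weights $w_1,w_2$ and means $z_1,z_2$ raises the within-cell variance by
$$\frac{w_1w_2}{w_1+w_2}\|z_1-z_2\|^2$$
(Ward, 1963). We call this the *cost* of the merger. The use of mergers to extract geometric information from an elbow follows Ostrovsky et al. (2012).

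**Lemma 3.** *Let $N\ge2$ cells have positive weights $w_i$ and means $z_i$, and put $T=\min_z\sum_iw_i\|z_i-z\|^2$. For every $1\le j\le N-1$, there are $j$ successive mergers of total cost at most $jT/(N-1)$.*

*Proof.* With $w=\sum_iw_i$, we have
$$wT=\sum_{i<k}w_iw_k\|z_i-z_k\|^2,\qquad\sum_{i<k}(w_i+w_k)=(N-1)w.$$
So some merger costs at most $T/(N-1)$. It lowers $T$ by exactly its cost, leaving at least $T(N-2)/(N-1)$. After $j$ such steps, at least $T(N-1-j)/(N-1)$ is left. ∎

**Lemma 4.** *Let $P$ have a finite second moment and $V_{K^*}(P)>0$. Put $L=L_{K^*}(P)$ and $x=V_K(P)/V_{K^*}(P)$. Then*
$$L\le x-1,\qquad JL\le(1+\sqrt x)^2. \tag{A.2}$$

*Proof.* The first inequality holds because $V_K\ge V_{K^*-1}$. For the second, we may assume $L>0$. An optimal $K^*$-partition then has $K^*$ cells of positive weight, and every merger of two of them costs at least $\Lambda=LV_{K^*}$.

Let $c(X)$ be the mean of the cell containing $X$, and let $\mu$ be an optimal $K$-set. Group the $K^*$ means according to their nearest point of $\mu$. By Lemma 3 with $j=1$, a group of $N$ means has $T\ge(N-1)\Lambda$. Summing over the groups and using Minkowski's inequality,
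$$J\Lambda\le\mathbb E\operatorname{dist}(c(X),\mu)^2\le\big(V_K^{1/2}+V_{K^*}^{1/2}\big)^2.\qquad∎$$

The next lemma is the main step. It says that a large drop can occur only if each group is served essentially by $O(J)$ centers, however large $K$ is.

**Lemma 5.** *Let $Y=M+Z$ have law $Q$, where $M$ takes values in a set $\mu$ of at most $K$ points. Put $R=\|Z\|$, and assume that $0<S=\mathbb ER^2<\infty$. Define $\eta$ by*
$$V_K(Q)-V_{K+J}(Q)=(1-\eta)S.$$
*Then $0\le\eta\le1$. If $\eta<1$ and $0<\tau<1$, there are sets $F_m$, $m\in\mu$, each with at most*
$$N=1+J\Big(\frac{1+\tau}{1-\tau}\Big)^2\,\frac{1+\sqrt\eta}{1-\sqrt\eta} \tag{A.3}$$
*points, such that $\mathbb E\min\{\tau^2R^2,\operatorname{dist}(Z,F_M)^2\}\le\eta S$.*

*Proof.* Write $d(y)=\operatorname{dist}(y,\mu)$. Then $d(Y)\le R$ and $V_K(Q)\le\mathbb Ed(Y)^2\le S$, which gives $0\le\eta\le1$.

Take an optimal $(K+J)$-partition of $Q$. Let $c(Y)$ be the mean of the cell containing $Y$, and let $w_c$ be the weight of the cell with mean $c$. Put
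$$t=\|Y-c(Y)\|,\qquad\phi=R^2-d(Y)^2+t^2\ge t^2.$$
Then
$$\mathbb E\phi\le\eta S,\qquad\sum_cw_c\,d(c)^2\le(1+\sqrt\eta)^2S. \tag{A.4}$$
The second inequality follows from the first, since $d(c(Y))\le d(Y)+t$.

Let $\gamma=(1+\tau)/(1-\tau)$, and let $C_m$ be the set of cell means with $\|c-m\|\le\gamma d(c)$. If $|C_m|>J$, apply Lemma 3 to make $J$ mergers among these cells. At most $K$ cells remain in all, so
$$(1-\eta)S\le\frac{J}{|C_m|-1}\sum_{c\in C_m}w_c\|c-m\|^2\le\frac{J\gamma^2(1+\sqrt\eta)^2S}{|C_m|-1}.$$
Hence $|C_m|\le N$. This bound is trivial when $|C_m|\le J$.

Suppose that $\phi<\tau^2R^2$. Then $t<\tau R$, and
$$d(c(Y))\ge d(Y)-t>\{(1-\tau^2)R^2+t^2\}^{1/2}-t.$$
The last expression decreases in $t$, and equals $(1-\tau)R$ at $t=\tau R$. Therefore
$$\phi<\tau^2R^2\ \Longrightarrow\ (1-\tau)R\le d(c(Y))\le\|c(Y)-M\|\le(1+\tau)R. \tag{A.5}$$
In that case $c(Y)\in C_M$. In all cases, then, $\phi\ge\min\{\tau^2R^2,\operatorname{dist}(Y,C_M)^2\}$. Take $F_m=C_m-m$ and use (A.4). ∎

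**Proof of Theorem 4.3.** Let $\eta_p(J)$ be the infimum of $\eta$ in Lemma 5 over all $K$ and all $Y=M+RU$, with $U\sim\sigma$ independent of $(M,R)$.

A ball of radius $t<1$ meets the unit sphere within a cap of angular radius $\arcsin t$. Let $\omega_p(t)$ be the $\sigma$-measure of that cap. For any such $Y$ with $\eta<1$, conditioning on $(M,R)$ in Lemma 5 gives
$$\eta\ \ge\ \inf_{|F|\le N}\mathbb E\min\{\tau^2,\operatorname{dist}(U,F)^2\}\ \ge\ \int_0^\tau2t\{1-N\omega_p(t)\}_+\,dt. \tag{A.6}$$
We have $\omega_p(t)=\frac12\Pr\{\mathrm{Beta}(\frac{p-1}2,\frac12)\le t^2\}$. Consequently $\omega_p(t)$ decreases in $p$, and
$$\omega_2(t)=\frac{\arcsin t}{\pi},\qquad\omega_3(t)=\frac{1-\sqrt{1-t^2}}2,\qquad\omega_p(t)\le\frac{t^{p-1}}2.$$

With or without the permutation, $Q_n$ is the law of such a $Y$, with $S=W_K/n$. Let $L$ and $x$ be as in Lemma 4. By Lemma 1,
$$s/n\to(1-1/x)V_K(P),\qquad s^*/n\le\{1-\eta_p(J)\}V_K(P)+o_P(1).$$
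Suppose from now on that the test is not consistent at $P$, and that $L>0$. Then
$$\eta_p(J)\le1/x<1. \tag{A.7}$$
Through $N$, the right side of (A.6) is continuous and nonincreasing in $\eta$. The inequality between the two outer terms of (A.6) therefore also holds with $\eta=1/x$.

*Part (a).* Let $n_\tau$ be the size of a $\tau$-net of the sphere. The middle term of (A.6) is at least $v_p(\lfloor N\rfloor+n_\tau)$. If $\eta\le v_p(J)$, then (A.3) gives $N\le\{\gamma^2+o(1)\}J$ as $J\to\infty$. By (2),
$$\liminf_{J\to\infty}\frac{\eta_p(J)}{v_p(J)}\ge\gamma^{-4/(p-1)}.$$
Letting $\tau\downarrow0$ shows that $\eta_p(J)\ge\{1-o(1)\}v_p(J)$. By (A.2) and (A.7),
$$\rho_p(J)\le\frac{\{1+\eta_p(J)^{-1/2}\}^2}{J}\le\frac{1+o(1)}{Jv_p(J)}.$$
The matching lower bound is (5).

*Part (b).* Take $\tau=1/3$ and $\eta=1/x$. If $x\ge9$, then $N\le8J+1\le 9J$.

For $p\ge3$ and $t\le1/3$, we have $\omega_p(t)\le0.26t^2$. Using the elementary bound $\int_0^a(1-bu)_+du\ge a/(1+2ab)$ in (A.6), we get
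$$x\le9+0.52(8J+1)\le5J+10.$$
This is also true when $x<9$. By (A.2), $L\le14$ if $J=1$. If $J\ge2$, then
$$L\le\frac{(1+\sqrt{5J+10})^2}{J}\le\frac{(1+\sqrt{20})^2}{2}<15.$$

For $p=2$ and $t\le1/3$, we have $\omega_2(t)\le t/3$. For $x\ge9$, (A.6) gives
$$\frac1x\ge\int_0^{1/(3J)}2t(1-3Jt)\,dt=\frac1{27J^2}.$$
So $x\le27J^2$ in all cases, and $L\le(1+\sqrt{27})^2J<39J$.

*Part (c).* Suppose that $L\ge l$, where $0<l\le1$, so that $x\ge1+l$. Take $\eta=1/x$ and
$$\tau^2=\frac{1+l/2}{x}\le1-\frac l4.$$
Both $(1+\tau)/(1-\tau)$ and $(1+\sqrt\eta)/(1-\sqrt\eta)$ are at most $16/l$. By (A.2), $J\le4x/l\le6/(l\tau^2)$. Hence $N\le C_1l^{-4}\tau^{-2}$ for an absolute constant $C_1$.

On the other hand, (A.6) gives $1/x\ge\tau^2(1-N\tau^{p-1}/2)$, so $N\tau^{p-1}\ge2l/3$. Together,
$$l^5\le2C_1\tau^{p-3}\le2C_1e^{-l(p-3)/8}.$$
This is false for $l=48(\log p)/p$ once $p$ exceeds an absolute constant. Part (b) covers the remaining $p\ge3$. ∎

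**Proof of Theorem 4.4.** Lemma 4, applied to the empirical law, gives
$$x=W_K/W_{K^*}\ge(\sqrt{299J}-1)^2\ge243J.$$
Put $t^2=3/x\le1/(81J)$. Condition on the permutation, and give index $i$ the weight $\alpha_i=R_{\ell_i}^2/W_K$. Then $\sum_i\alpha_i=1$ and $\sum_i\alpha_i^2=1/n_e$.

Let $T_k$ be the largest total weight of indices in cluster $k$ whose directions $U_i$ can be covered by $9J$ caps of angular radius $\arcsin t$. Put $T=\sum_kT_k$.

If $s^*>s$, Lemma 5 applies to $\hat Q_n$ with $\eta<1/x$, $\tau=1/3$ and $N\le9J$. Consider the indices whose resampled residual is at distance at least $tR_{\ell_i}$ from the corresponding set $F_m$. Their total weight is at most $\eta/t^2<1/3$. Hence $T>2/3$.

By the Cauchy–Schwarz inequality,
$$T_k^2\le9J\sum_{i,i':\,k(i)=k(i')=k}\alpha_i\alpha_{i'}\,1\{\angle(U_i,U_{i'})\le2\arcsin t\}.$$
For $i\ne i'$ and $p\ge3$, the indicator has mean at most $\{1-\cos(2\arcsin t)\}/2=t^2$. Taking expectations and square roots, and then summing over $k$, gives
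$$\mathbb ET\le3\sqrt{JK/n_e}+3t\sqrt J\le\tfrac16+\tfrac13=\tfrac12.$$
Changing $U_i$ alters $T$ by at most $\alpha_i$. The bounded differences inequality (McDiarmid, 1989) therefore gives
$$\Pr(T>2/3)\le\exp\Big\{-\frac{2(1/6)^2}{\sum_i\alpha_i^2}\Big\}=e^{-n_e/18}.\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 4.5

Theorem 4.3(b) covers $p\ge3$, so let $p=2$. Consider any law $P$ with a finite second moment and $V=V_{K^*}(P)>0$, and put $L=L_{K^*}(P)$ and $S=V_K(P)$. Let $X\sim P$, and let $M$ be a nearest point to $X$ in an optimal $K$-set $\mu$. Put $R=\|X-M\|$, and let $Q$ be the law of $Y=M+RU$, with $U\sim\sigma$ independent of $(X,M)$.

We show that, if $L$ exceeds an absolute constant, then
$$V_K(Q)-V_{K^*}(Q)\le S-2V. \tag{A.8}$$
Applied to $P_n$, and combined with Lemma 1, this gives $n^{-1}(s-s^*)\ge V_{K^*}(P)+o_P(1)$. The theorem follows.

Suppose that (A.8) fails and that $L>12^3$. We use the notation $d$, $c(Y)$, $w_c$ and $\phi$ from the proof of Lemma 5. Since $S\ge(1+L)V$, the drop $V_K(Q)-V_{K^*}(Q)$ exceeds $S/2$. By (A.4),
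$$\mathbb E\phi\le2V,\qquad\sum_cw_c\,d(c)^2\le4S.$$
Let $\mathcal F$ be the set of cell means $c$ that have another cell mean $c'$ within distance $4d(c)$. We bound $|\mathcal F|$ from above and from below.

*Upper bound.* We delete centers in favor of their neighbors, a device familiar from $k$-median rounding (Charikar et al., 2002). Choose one $c'$ for each $c\in\mathcal F$. In the graph with edges $cc'$, no subgraph has more edges than vertices, so the graph is 3-colorable. There is therefore a set $\mathcal F'\subset\mathcal F$ with $|\mathcal F'|\ge|\mathcal F|/3$ such that $c'\notin\mathcal F'$ for all $c\in\mathcal F'$.

If $|\mathcal F'|\ge J$, delete the $J$ members with the smallest values of $w_cd(c)^2$, and assign each of their cells to the corresponding $c'$. The objective rises by $\sum w_c\|c-c'\|^2\le64JS/|\mathcal F'|$. This must exceed $S/2$. Whether or not $|\mathcal F'|\ge J$, we conclude that
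$$|\mathcal F|\le384J. \tag{A.9}$$

*Lower bound.* Let $A_j$, $\pi_j$ and $x_j$ be the cells, weights and means of an optimal $K^*$-partition of $P$, and put $b_j=(LV/\pi_j)^{1/2}$. Every merger costs at least $LV$, so $\|x_i-x_j\|\ge\max(b_i,b_j)$. The open discs $B_j$ of radius $b_j/2$ about the $x_j$ are thus disjoint. At least $J$ of them contain no point of $\mu$.

On $\{X\in A_j\}$, put $\psi=\mathbb E(\phi\mid X,M)+\|X-x_j\|^2$. Then $\mathbb E\psi\le3V$. Hence at least $J/2$ indices $j$ satisfy both $B_j\cap\mu=\emptyset$ and $\mathbb E(\psi;X\in A_j)\le6V/J$. We keep only these indices.

Put $\varepsilon^2=12/(LJ)$, so that $\varepsilon<1/12$. For each retained $j$, choose a value $(y_j,m_j)$ of $(X,M)$, with $y_j\in A_j$, at which
$$\psi\le\frac{6V}{J\pi_j}=\frac{\varepsilon^2b_j^2}{2}.$$
Then $\|y_j-x_j\|\le b_j/4$, and so $r_j=\|y_j-m_j\|\ge b_j/4$. Write $u_j=b_j/r_j\le4$.

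By Markov's inequality, $\phi\le\varepsilon^2b_j^2<r_j^2/9$ on at least half of the circle of radius $r_j$ about $m_j$. Let $\mathcal G_j$ be the set of means $c(Y)$ serving those points. Each mean is within $\varepsilon b_j$ of the points in question that it serves, so it accounts for at most a fraction $\omega_2(\varepsilon u_j)\le\varepsilon u_j/3$ of the circle. Hence
$$|\mathcal G_j|\ge\frac1{\varepsilon u_j}\ge3.$$
By (A.5) with $\tau=1/3$, each $c\in\mathcal G_j$ satisfies
$$\tfrac23r_j\le d(c)\le\|c-m_j\|\le\tfrac43r_j.$$
Any other member of $\mathcal G_j$ is then within $8r_j/3\le4d(c)$ of $c$. Thus $\mathcal G_j\subset\mathcal F$.

If $c\in\mathcal G_j$, every point of $B_j$ lies within
$$\tfrac34b_j+\tfrac73r_j\le\tfrac{16}3r_j\le8d(c)$$
of $c$. The discs $B_j$ are disjoint and $r_j\ge3d(c)/4$, so a comparison of areas gives
$$\sum_{j:\,c\in\mathcal G_j}u_j^2\le256\cdot\tfrac{16}9<456.$$
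Sum this over $c\in\mathcal F$, and write $u=\min_ju_j$. We obtain
$$456\,|\mathcal F|\ge\sum_ju_j^2\,|\mathcal G_j|\ge\frac{Ju}{2\varepsilon}.$$
Also $|\mathcal F|\ge\max_j|\mathcal G_j|\ge1/(\varepsilon u)$. Multiplying the two bounds gives
$$456\,|\mathcal F|^2\ge\frac{J}{2\varepsilon^2}=\frac{LJ^2}{24}.$$
By (A.9), $L\le24\cdot456\cdot384^2$. Hence (A.8) holds for every larger $L$. ∎
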